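# Causal Matching with Unobserved Objects: Statistical and Low-Degree Thresholds in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching methods for domain generalization give the same representation to inputs of the same object, but datasets rarely record which inputs these are. We determine when the matches can be recovered from two unpaired domains under an unknown nonlinear representation. Inputs have bounded densities, with $k$ causal and $v$ non-causal dimensions, both fixed. The causal features are a $\beta$-Hölder function of the input ($\beta>1$) with a uniformly full-rank Jacobian. Each domain has $n$ inputs on average, sampled by a Poisson process, and $n^a$ of them come from objects shared with the other domain.

Let $p=k+v$ and $q=k+2v$. We prove that almost all matches can be recovered if $a>2p/(p+\beta k)$, and in polynomial time if $a>2q/(q+\beta k)$. For $a<1$ we prove worst-case converses. Below the first threshold, no estimator recovers a constant fraction of the matches. Between the thresholds, statistics of degree $n^\delta$, for an explicit range of $\delta>0$, cannot detect that any object is shared. When $\beta k\ge q$ we find the exact critical degree exponent $\tau$, and our algorithm runs in time $\exp(n^{\tau+o(1)})$. The gap already occurs for inputs in the plane. The computational lower bound concerns low-degree statistics, not all algorithms.

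## 1. Introduction

In domain generalization, a model trained on a few data sources must perform well on a new one. Consider a classifier trained on scans from two hospitals. If we knew which patients had been scanned at both, their pairs of scans would show which variations are due to the hospital. Mahajan, Tople and Sharma (2021) formalized this with a structural causal model in which an *object* determines the causal features $X_C$ and the domain changes the remaining features $X_A$. They argued that representations should agree on each object. Aligning distributions is not enough, because the distribution of $X_C$ can itself change across domains.

Object identities are usually missing. Their MatchDG algorithm therefore tries to infer the matches, and in their experiments it finds a substantial share of the true ones. The task looks circular, since matches are found using the causal representation and that representation is learnt from matches. When can the circle be broken, and at what cost?

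In this work, we answer this question for nonparametric representations in fixed dimension. We assume bounded input densities, Poisson sampling of objects, and a $\beta$-smooth, full-rank map from inputs to causal features (Section 4.1). We do not assume that $X_C$ and $X_A$ are independent, that $X_C$ has the same distribution in both domains, or that the domains are diverse. Suppose that $r=n^a$ of the $n$ objects in each domain are shared. With $p=k+v$ and $q=k+2v$, define

$$
a_{\rm stat}=\frac{2p}{p+\beta k},\qquad a_{\rm comp}=\frac{2q}{q+\beta k},\qquad \tau=\frac{(2-a)q}{\beta k}-a. \tag{1}
$$

For $0<a<1$ we obtain the following worst-case picture.

| Shared objects | Recovery of matches | Lower bound |
|---|---|---|
| $a<a_{\rm stat}$ | impossible | all estimators fail |
| $a_{\rm stat}<a<a_{\rm comp}$ | time $\exp(n^{\tau+o(1)})$ | degree $n^\delta$ fails for small $\delta>0$, and for all $\delta<\tau$ if $\beta k\ge q$ |
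| $a>a_{\rm comp}$ | polynomial time | none |

The two thresholds have the same form, except that the second counts the non-causal dimension twice. For $k=v=1$ and $\beta=6$, they are $n^{1/2}$ and $n^{2/3}$ shared objects, and $\tau=1-3a/2$ in between. As $\beta$ grows, both exponents tend to zero. So a vanishing fraction of unmarked shared objects can reveal a nonlinear causal representation.

**Contributions.** In this model, we provide:

**1).** An algorithm that recovers all but an $O(1/\log n)$ fraction of the hidden matches for $a_{\rm stat}<a\le1$, in polynomial time above $a_{\rm comp}$ (Theorem 2).

**2).** Statistical and low-degree lower bounds at the same two thresholds for $a<1$ (Theorem 1), with the exact degree exponent when $\beta k\ge q$ (Proposition 1). This is the main technical contribution.

**3).** A proof that the recovered matches yield the causal predictor on all unseen domains within the training support, if that predictor is Lipschitz and the matches satisfy a connectivity condition (Proposition 2).

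## 2. Related Work

**Learning from observed matches.** Heinze-Deml and Meinshausen (2021) penalize variation within an observed object. Von Kügelgen et al. (2021) identify nonlinear content from paired views, and Bai et al. (2025) give finite-sample guarantees for linear predictors from noisy pairs. In these works the pairs are supplied.

**Unpaired domains.** Kong et al. (2022), Shrestha and Fu (2024) and Timilsina et al. (2026) identify content from population distributions, using independence, variability or Jacobian conditions. Syrota et al. (2026) recover a permutation between two encodings of the same sample when the encodings are isometric. In our setting the marginal distributions may be uninformative, most inputs may have no partner, and the partner is not a function of the input.

**Planted matching and geometric detection.** Kunisky and Niles-Weed (2022) match a point cloud to a noisy copy. Computational barriers have been studied for multiple feature matching (Even et al., 2025) and for matching under unknown linear or orthogonal maps (Li, 2025; Niu et al., 2026). Closest to our algorithm is the work of Arias-Castro et al. (2005; 2006) on finding a smooth curve or surface among random points. We take from them the idea of counting points near local polynomial approximations. Their counting suggests $a_{\rm comp}$ if the $n^2$ candidate pairs are treated as independent points. In their filament problem an efficient algorithm attains the statistical threshold, whereas here two thresholds appear.

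**Low-degree bounds.** We use the framework of Hopkins (2018) in its coordinate-degree form (Kunisky, 2024), and condition on a likely event as in Bandeira et al. (2022) and Dhawan et al. (2023). Our time trade-off resembles that of sparse PCA (Ding et al., 2024). Carpentier and Verzelen (2026) prove low-degree bounds for clustering in small dimension. Such bounds do not imply hardness for all algorithms (Jia and Vijayaraghavan, 2026; Mao, 2026). We therefore also show that the statistics we rule out capture the kind of search that our algorithm performs.

## 3. Insufficiency of distribution matching

### 3.1 A simple example

Take any representation $\Phi$ and any $r\ll n$ shared objects whose inputs have bounded densities. The unshared objects can always be distributed so that each domain is exactly uniform on a cube. This only requires objects to be correlated with domains, which the causal model allows. A criterion based on the population distribution of each domain then returns the same answer for every $\Phi$. Any information about $\Phi$ lies in coincidences between the two finite samples.

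### 3.2 Counting coincidences

The following heuristic explains (1). Divide the input space into cells of side $h$. On each cell, $\Phi$ is a polynomial up to error $h^\beta$. At that precision, about $n^2h^{\beta k}$ pairs agree by chance. True matches dominate once $n^2h^{\beta k}\ll r$.

To fit the polynomials we need several true matches per cell, so $h\gg r^{-1/p}$. This gives $a_{\rm stat}$. However, the partners of the inputs in one cell are scattered over $h^{-v}$ cells of the other domain, and all these polynomials must be found together. A search over one pair of cells at a time needs several matches per *pair*, so $h\gg r^{-1/q}$. This gives $a_{\rm comp}$.

## 4. A Causal View of Unobserved Objects

### 4.1 Data-generating process

Fix integers $k,v\ge1$ and reals $\beta>1$, $K\ge4$. Inputs lie in $\mathcal X=[0,3]^p$, and $|\cdot|$ denotes the maximum norm of a vector. Following Mahajan et al. (2021), an object $o$ in domain $d$ generates

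$$
x_c=g_{xc}(o),\qquad x_a=g_{xa}(d,o,\epsilon),\qquad x=g_x(x_c,x_a).
$$

We assume that $x_c=\Phi(x)$ for an unknown map $\Phi:\mathcal X\to\mathbb R^k$. As in MatchDG, matching takes place within one class, so labels play no role until Section 5.3.

**Assumption 1.** Let $b=\lceil\beta\rceil-1$. The derivatives of $\Phi$ of orders $0,\dots,b$ are bounded by $K$, and those of order $b$ are $(\beta-b)$-Hölder with constant $K$. The $k$-th singular value of $\nabla\Phi$ is at least $1/K$ everywhere.

The shared objects produce a Poisson process $S$ of *true matches* $(x,x')$ with intensity $r\mu$. Here $r=n^a$, $0<a\le1$, and $\mu$ is any probability measure on $\{\Phi(x)=\Phi(x')\}$. The unshared objects produce one further Poisson process in each domain. The three processes are independent.

The learner sees two unordered samples $Z=(Z_1,Z_2)$. The sample $Z_1$ contains the first points of the true matches and the unshared inputs of domain 1, and likewise for $Z_2$.

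**Assumption 2.** The intensity of each $Z_d$ has total mass $n$ and density at most $Kn$.

An *instance* is a choice of $\Phi$, $\mu$ and unshared intensities satisfying both assumptions. The learner knows only $k,v,\beta,K,n,r$. Limits are taken as $n\to\infty$, and $\Lambda=\log n$.

### 4.2 Negative results on recovery

Let $\mathcal X_1=[0,1]^p$, and let $\mathcal X_2$ be its translate by 2 in the last coordinate. Call a prior on instances *flat* if, in every instance, $Z_d$ has uniform intensity on $\mathcal X_d$. Let $\mathbb Q$ be the law of two independent such samples, with no shared objects.

We compare two laws for $(z_0,Z)$.

- Under $\mathbb P$, draw an instance from the prior. Given the instance, draw its data $Z$ and an independent extra match $z_0\sim\mu$.
- Under $\mathbb P_0$, the pair $z_0$ has the same marginal law, and $Z\sim\mathbb Q$ is independent of it.

If these laws are close, the data say nothing about a new true match. Revealing $z_0$ can only help a test for the presence of shared objects.

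A statistic has **degree at most $t$** if

$$
F(z_0,Z)=\sum_{V\subseteq Z,\ |V|\le t}\phi(z_0,V)
$$

for a bounded measurable $\phi$. The function $\phi$ may perform any computation on $t$ inputs, at any precision. Write $\|F\|^2=\mathbb E_{\mathbb P_0}F^2$. We say that $F$ **detects** shared objects if $F\ge0$, $\|F\|\to0$ and $\mathbb P(F\ge1)\to1$.

**Theorem 1.** *Let $0<a<1$.*

1. *If $a<a_{\rm stat}$, there is a flat prior with $\mathrm{TV}(\mathbb P,\mathbb P_0)\to0$. Under this prior, any estimator that outputs at most $o(n^2)$ pairs finds $o(r)$ true matches in expectation.*

2. *Suppose that $\beta k>p$, $a<a_{\rm comp}$ and $0<\delta<\delta_*$, where*
$$
\delta_*=\tau\ \text{ if }\beta k\ge q,\qquad \delta_*=\frac{2(1-a)v}{\beta k-p}\ \text{ if }p<\beta k<q.
$$
*There are a flat prior and events $\mathcal G$, depending on the hidden variables, such that $\mathbb P(\mathcal G)\to1$ and*
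$$
\big|\mathbb E_{\mathbb P}[F\mathbf 1_{\mathcal G}]-\mathbb E_{\mathbb P_0}F\big|\le o(1)\,\|F\| \tag{2}
$$
*uniformly over $F$ of degree at most $n^\delta$. No such $F$ detects shared objects. Nor does it weakly separate the two laws:*
$$
|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb P_0}F|\le o(1)\Big(\sqrt{\mathrm{Var}_{\mathbb P}F}+\sqrt{\mathrm{Var}_{\mathbb P_0}F}\Big).
$$

The proof is in Suppl. A.2. Part 1 implies that the top-10 overlap reported by Mahajan et al. (2021) tends to zero in this regime for every method, and so does top-$o(n)$ overlap. The proof also converts any recovery algorithm with non-vanishing recall into a test between $\mathbb P$ and $\mathbb P_0$ that runs the algorithm once. Recovery is therefore at least as hard as the testing problem in part 2.

## 5. LocalMatch: Recovering the matches

### 5.1 Matching by local polynomials

Set

$$
h=\Big(\frac{r}{n^2\Lambda^3}\Big)^{1/(\beta k)},\quad t=\Big\lceil\frac{\Lambda^3}{rh^q}\Big\rceil,\quad M=\frac{t^2rh^q}{\Lambda^3},\quad L=\lceil M\Lambda^2\rceil. \tag{3}
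$$

Partition $\mathcal X$ into cubic cells with side between $h/2$ and $h$. A *patch* $(I,f)$ is a cell $I$ and a polynomial $f:I\to\mathbb R^k$ of degree at most $b$, expanded around the centre of $I$. Its coefficients must lie in $h^\beta\mathbb Z\cap[-K-1,K+1]$, and its linear part must have $k$-th singular value at least $1/(2K)$.

For large $n$, rounding the Taylor polynomial of $\Phi$ gives a *true patch* on every cell. It satisfies $|f-\Phi|\le C_0h^\beta$, where $C_0$ depends only on $k,v,\beta,K$.

Two lists $(I_i,f_i)$ and $(I'_j,f'_j)$ of at most $t$ patches each define a *rule*

$$
R=\bigcup_{i,j}\big\{(x,x')\in I_i\times I'_j:\ |f_i(x)-f'_j(x')|\le(2C_0+1)h^\beta\big\}.
$$

> **Algorithm 1: LocalMatch**
>
> **In:** samples $Z_1,Z_2$. **Out:** matches $\hat S$.
>
> Start with $\hat S=\emptyset$. For each rule $R$, in any order:
>
> 1. Form the bipartite graph whose vertices are the inputs not yet matched and whose edges are the pairs in $R$.
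> 2. Compute a maximum matching. If it has at least $L$ edges, add it to $\hat S$.

**Theorem 2.** *Let $a_{\rm stat}<a\le1$. Uniformly over instances, with probability $1-o(1)$,*
$$
|\hat S\setminus S|+|S\setminus\hat S|=O(r/\log n).
$$
*The algorithm uses $n^{O(t)}$ arithmetic operations. This is polynomial in $n$ if $a>a_{\rm comp}$, and is $\exp(n^{\tau+o(1)})$ otherwise. The same conclusions hold if true matches only satisfy $|\Phi(x)-\Phi(x')|\le h^\beta$.*

The proof is in Suppl. A.3.

### 5.2 The exact degree exponent

LocalMatch looks for a small configuration of inputs that is unlikely to arise by chance. Such a search can be expressed as a low-degree statistic (proof in Suppl. A.4).

**Proposition 1.** *Let $a_{\rm stat}<a<\min(1,a_{\rm comp})$. There is a statistic of degree at most $2L=n^{\tau+o(1)}$ that detects shared objects under every flat prior.*

Together with Theorem 1, this shows that $\tau$ is exactly the worst-case degree exponent for detection when $\beta k\ge q$.

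### 5.3 Phase II: from matches to unseen domains

Now give the inputs labels $y\in[0,1]$, and run LocalMatch without using them. Let $\mathcal F$ be the class of functions $\mathcal X\to[0,1]$ with a fixed Lipschitz bound. Let $\hat f$ minimize the empirical squared loss over $\mathcal F$, subject to

$$
\frac1{|\hat S|}\sum_{(x,x')\in\hat S}|f(x)-f(x')|\le\Lambda^{-1/2}. \tag{4}
$$

This is a version of the perfect-match objective of Mahajan et al. (2021), with inferred matches. It is a convex quadratic program in the values of $f$ on the sample, followed by a Lipschitz extension.

**Proposition 2.** *Let $a_{\rm stat}<a\le1$, and keep $\Phi$ and $\mu$ fixed. Suppose that the empirical law of the labelled inputs converges weakly, in probability, to the law of some $(X,Y)$. Let $\mathcal X_0$ be the support of $X$, and assume:*

1. *Some $f^*\in\mathcal F$ is a function of $\Phi$ on $\mathcal X_0$ and satisfies $f^*(X)=\mathbb E[Y\mid\Phi(X)]$.*
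2. *The support of $\mu$ lies in $\mathcal X_0^2$, and every continuous $f$ with $f(x)=f(x')$ on that support is a function of $\Phi$ on $\mathcal X_0$.*

*Then $\sup_{\mathcal X_0}|\hat f-f^*|\to0$ in probability. Hence the difference between the risks of $\hat f$ and $f^*$ tends to zero uniformly over all domains with inputs in $\mathcal X_0$.*

The second condition says that the true matches connect inputs with equal causal features. The labels may be spuriously correlated with $X_A$ during training. The proof is in Suppl. A.5.

## 6. Conclusion

For smooth, full-rank representations in fixed dimension, object matches can be recovered without object labels, even when few objects are shared. The non-causal dimension enters the statistical threshold once and the low-degree threshold twice.

Our lower bounds do not cover $a=1$. For $p<\beta k<q$, the degree exponent we prove does not match our running time. Hardness for all algorithms under a standard complexity assumption also remains open. Finally, the polynomial in Theorem 2 has a degree that grows with $p$ and $\beta$, so LocalMatch is not a practical method for images.

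## A. Theory and Proofs

### A.1 Poisson identities

Constants $C$ may change from line to line. They depend only on the fixed parameters and exponents, and $n$ is always large.

For a finite measure $\lambda$, let $\lambda^*=\sum_{m\ge0}\lambda^{\otimes m}/m!$, viewed as a measure on finite multisets. We write $+$ for their union. Put $D_xH(Z)=H(Z+x)-H(Z)$ and $D_V=\prod_{x\in V}D_x$, so that $H(Z+T)=\sum_{V\subseteq T}D_VH(Z)$.

Let $Z$ be Poisson with intensity $\lambda$. We use the Mecke equation, for nonnegative or integrable summands, and the Fock isometry, for square-integrable $H$ (Last and Penrose, 2017, Theorems 4.4 and 18.6):

$$
\mathbb E\sum_{V\subseteq Z}H(V,Z\setminus V)=\int\mathbb EH(V,Z)\,\lambda^*(dV), \tag{5}
$$

$$
\mathbb EH(Z)^2=\int\big(\mathbb ED_VH(Z)\big)^2\lambda^*(dV). \tag{6}
$$

The definition of $\lambda^*$ also gives

$$
\iint H(V,U)\,\lambda^*(dV)\lambda^*(dU)=\int\sum_{V\subseteq T}H(V,T\setminus V)\,\lambda^*(dT). \tag{7}
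$$

In A.2 and A.4, $\lambda$ is $n$ times Lebesgue measure on $\mathcal X_1\cup\mathcal X_2$, and we identify $Z$ with $Z_1+Z_2$.

### A.2 Proof of Theorem 1

We build a random $\Phi$ that fluctuates at every scale. We then assign each list of matches a weight that bounds how much evidence the list carries. After excluding lists of unusually large weight, we bound the contribution of the rest in $L^2$.

#### A.2.1 Parameters and prior

Both parts are proved together.

- For part 1, put $\kappa=0$ and $t=\infty$, and read $t^\kappa=1$ and $\kappa\delta=0$. Here $F$ is any bounded measurable statistic.
- For part 2, put $\kappa=\min\{1,(\beta k-p)/v\}$ and $t=\lfloor n^\delta\rfloor$.

In each case the hypotheses give $a+\kappa\delta<(2-a)\min\{1,(p+\kappa v)/(\beta k)\}$. We can therefore choose $\theta\in(0,1)$, then $\gamma>\beta$ and $\alpha>\gamma k$, such that

$$
a+\kappa\delta<\theta(2-a),\qquad \theta\alpha<\min\{\gamma k,\ p+\kappa v\}. \tag{8}
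$$

Let $\psi:\mathbb R^p\to[0,1]$ be smooth, equal to 1 on $[-\frac12,\frac12]^p$, and supported in $(-1,1)^p$. For $\ell\ge1$, put $h_\ell=2^{-\ell}$ and $\varepsilon_\ell=c_0h_\ell^\gamma$. Writing $x=(c,s)\in\mathbb R^k\times\mathbb R^v$, define

$$
\Phi_\omega(x)=c+\sum_{\ell\ge1}\varepsilon_\ell\sum_{g\in h_\ell\mathbb Z^p}\omega_{\ell,g}\,\psi\Big(\frac{x-g}{h_\ell}\Big),
$$

where the coefficients $\omega_{\ell,g}$ are independent and uniform on $[-1,1]^k$.

The bumps at one level have bounded overlap, so level $\ell$ has $\beta$-Hölder norm at most $Cc_0h_\ell^{\gamma-\beta}$. These bounds are summable. Choose $c_0$ so small that Assumption 1 holds and $\Phi_\omega-c$ is $\frac12$-Lipschitz and bounded by $\frac14$. Then $c\mapsto\Phi_\omega(c,s)$ is a $C^1$ diffeomorphism of $\mathbb R^k$, with Jacobian at most $(3/2)^k$.

To sample from $\mu_\omega$, draw $u$ uniformly from $[\frac14,\frac34]^k$. Independently, draw $s$ and $s'$ uniformly from the ranges of the last $v$ coordinates in $\mathcal X_1$ and $\mathcal X_2$. Let $x=(c,s)$ and $x'=(c',s')$ solve

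$$
\Phi_\omega(x)=\Phi_\omega(x')=u.
$$

Then $(x,x')\in\mathcal X_1\times\mathcal X_2$, and both marginals have density at most $3^k$.

Let $\nu=r\mu_\omega$, and let $\bar\nu$ be the sum of its two marginals. Since $a<1$, we have $\bar\nu\le\lambda/4$. Give the process $B$ of unshared inputs the intensity $\lambda-\bar\nu$. This defines a flat prior.

#### A.2.2 The weight of a list of matches

Consider an ordered list of pairs $(x_i,x'_i)_{i\le m}$ with distinct points. Let $d_i$ be the smaller of 1 and the distance from $x_i$ to $\{x_1,\dots,x_{i-1}\}$, and define $d'_i$ likewise.

- The *level* $\ell_i$ of pair $i$ is the least $\ell\ge1$ with $2h_\ell\le\max(d_i,d'_i)$.
- Its *pivot* is $x_i$ if $d_i\ge d'_i$, and $x'_i$ otherwise.
- Its *pivot coefficient* is $\omega_{\ell_i,g}$, where $g$ is the level-$\ell_i$ grid point nearest the pivot. Ties are broken by a fixed rule.

Since $\mathcal X_1$ and $\mathcal X_2$ are at distance 1, we have the following property.

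> **(T)** The pivot bump of pair $i$ equals 1 at its pivot. It vanishes at the other point of pair $i$ and at both points of every earlier pair.

In particular, the pivot coefficients are distinct. Given all other coefficients, the equations $\Phi_\omega(x_i)=\Phi_\omega(x'_i)$ form a triangular linear system in them, with diagonal blocks $\pm\varepsilon_{\ell_i}I_k$. This is a form of local nondeterminism (Berman, 1973).

For a list of true matches, put $u_i=\Phi_\omega(x_i)$ and

$$
N_i=\#\{j<i:|u_j-u_i|\le\varepsilon_{\ell_i}\},\qquad W=\prod_{i=1}^mh_{\ell_i}^{-\alpha}(1+N_i)\ \ge1.
$$

The next lemma sums over all $m!$ ways of pairing the points at a cost of only $C^m$. This is what makes the exponents sharp.

**Lemma 1.** *The measure $\mathbb E_\omega[W^{-1}\mu_\omega^{\otimes m}]$ has a density $\varphi$, and almost everywhere*
$$
\sum_{\pi\in\mathfrak S_m}\varphi\big((x_i,x'_{\pi(i)})_{i\le m}\big)\le C^m.
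$$

*Proof.* Partition the lists into countably many sets according to the side and coefficient index of each pivot. Work on one such set. Fix the coordinates $s_i,s'_i$ and the non-pivot coefficients $\omega_{\rm rest}$.

By the implicit function theorem, the map from $((u_i),\omega_{\rm piv})$ to $((c_i),(c'_i))$ is $C^1$. By (T), it is injective on the preimage of our set. To compute its Jacobian, consider the equations $\Phi_\omega(x_i)-u_i=0$ and $\Phi_\omega(x'_i)-u_i=0$.

- Their Jacobian in $((c_i),(c'_i))$ is at most $(3/2)^{2km}$.
- Their Jacobian in $((u_i),\omega_{\rm piv})$ has absolute value $\prod_i\varepsilon_{\ell_i}^k$. This follows by subtracting the two equations for each $i$ and using (T).

Call a list *feasible* if the solution $\omega_{\rm piv}$ of the triangular system lies in $[-1,1]^{km}$. The change-of-variables formula shows that $\varphi$ exists and that

$$
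\varphi\le C^m\prod_ih_{\ell_i}^{\alpha-\gamma k}\ \mathbb E_{\omega_{\rm rest}}\Big[\frac{\mathbf 1\{\text{feasible}\}}{\prod_i(1+N_i)}\Big], \tag{9}
$$

where $N_i$ is evaluated at that solution.

Now fix the $2m$ points. The *pattern* of a permutation $\pi$ records, for each point, the level of its pair and whether the point is a pivot. A pattern determines the pivot coefficients. Splitting each factor equally between the two points of its pair gives

$$
\sum_{\text{patterns}}\prod_ih_{\ell_i}^{\alpha-\gamma k}\le\Big(2\sum_{\ell\ge1}h_\ell^{(\alpha-\gamma k)/2}\Big)^{2m}\le C^m.
$$

It therefore suffices to fix a pattern and $\omega_{\rm rest}$, and to show that $\sum_\pi\prod_i(1+N_i)^{-1}\le C^m$. From here on, $\pi$ ranges over the feasible permutations with this pattern, and $\Phi^\pi$ is the corresponding map. Define

$$
\bar N_i=\#\{j\le m:\ \ell_j=\ell_i,\ |u_j-u_i|\le2\varepsilon_{\ell_i}\}.
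$$

**CLAIM 1.** $\sum_\pi\prod_i\bar N_i^{-1}\le1$.

Fix a prefix $\pi(1),\dots,\pi(i-1)$. By (T), it determines the values of the first $i-1$ pivot coefficients. Let $\Phi^\circ$ use these values and set the remaining pivot coefficients to zero. Let $E$ be the set of possible values of $\pi(i)$ after this prefix, and write $\varepsilon=\varepsilon_{\ell_i}$.

Take $l\in E$, realized by an extension $\pi'$. The pattern gives $x'_l$ the level $\ell_i$, and it marks exactly one of $x_i,x'_l$ as a pivot. By (T) applied to $\pi'$, all remaining pivot bumps vanish at these two points, except for the marked point's own bump at that point.

Hence, for *every* extension $\pi$, the difference $\Phi^\pi-\Phi^\circ$ is zero at the unmarked point and has norm at most $\varepsilon$ at the marked one. Taking $\pi=\pi'$ gives $|\Phi^\circ(x_i)-\Phi^\circ(x'_l)|\le\varepsilon$. It follows that $|\Phi^\pi(x_i)-\Phi^\pi(x'_l)|\le2\varepsilon$ for every extension $\pi$.

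So the pair of $\pi$ containing $x'_l$ is counted in $\bar N_i$, and $\bar N_i\ge|E|$. Now generate a permutation by choosing each successive value uniformly from its set $E$. This gives each $\pi$ probability at least $\prod_i\bar N_i^{-1}$, which proves the claim.

**CLAIM 2.** $\prod_i\bar N_i\le C^m\prod_i(1+N_i)$.

For each $\ell$, tile $\mathbb R^k$ by cubes of side $\varepsilon_\ell$. Put pair $i$ in the box given by its level and the cube containing $u_i$, and let $b_i$ be the number of pairs in that box. Applying $j^j\le e^jj!$ in each box gives $\prod_ib_i\le e^m\prod_i(1+N_i)$.

The pairs counted by $\bar N_i$ lie in the $5^k$ boxes of the same level around the box of $i$. Summing box by box gives $\sum_i\bar N_i/b_i\le5^km$. By the AM–GM inequality, $\prod_i(\bar N_i/b_i)\le5^{km}$. This proves the claim, and the two claims prove the lemma. ∎

**Lemma 2.** *For every $\omega$, $\int W^\theta\,d\mu_\omega^{\otimes m}\le(Cm^{1+\kappa})^m$.*

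*Proof.* Condition on the first $i-1$ pairs. If $\ell_i=\ell\ge2$, then both $x_i$ and $x'_i$ are within $4h_\ell$ of earlier points.

The condition on $x_i$ has probability at most $Cmh_\ell^p$. The coordinate $s'_i$ is independent of $x_i$, so both conditions together have probability at most $Cm^2h_\ell^{p+v}$. A weighted geometric mean of these bounds gives

$$
\Pr(\ell_i=\ell)\le Cm^{1+\kappa}h_\ell^{p+\kappa v}.
$$

This also holds for $\ell=1$ after increasing $C$. The expected number of earlier $u_j$ within $\varepsilon_\ell$ of $u_i$ is at most $Cmh_\ell^{\gamma k}$. Since $(1+N_i)^\theta\le1+N_i$, the conditional expectation of the $i$-th factor of $W^\theta$ is at most

$$
C\sum_{\ell\ge1}h_\ell^{-\theta\alpha}\big(m^{1+\kappa}h_\ell^{p+\kappa v}+mh_\ell^{\gamma k}\big)\le Cm^{1+\kappa}.
$$

The series converges by (8). Iterating over $i$ finishes the proof. ∎

#### A.2.3 Expanding a statistic in the true matches

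Fix $\omega$. Let $H(Z)$ grow at most exponentially in $|Z|$, so that all sums below converge absolutely. Define

$$
(JH)(S)=\mathbb E_B\Big[\prod_{(x,x')\in S}(1+D_x+D_{x'})H(B)\Big],
$$

$$
G_H(V)^2=\int2^{-|U|}\big(\mathbb E_{\mathbb Q}D_{V+U}H\big)^2\lambda^*(dU).
$$

The function $G_H\ge0$ does not depend on $\omega$. For a set $A$ of pairs, $D_A$ and $G_H(A)$ refer to its $2|A|$ points.

**Lemma 3.** *Given $\omega$, the following hold.*

- (a) $\mathbb E[H(Z)\mid S]=\sum_{A\subseteq S}(JD_AH)(S\setminus A)$.
- (b) $\mathbb E(JH)(S)=\mathbb E_{\mathbb Q}H$.
- (c) $\mathbb E(JD_AH)(S)^2\le G_H(A)^2$ for every fixed $A$.
- (d) $\int2^{-|V|}G_H(V)^2\lambda^*(dV)=\mathbb E_{\mathbb Q}H^2$.

*Proof.* Adding both points of a pair applies the operator

$$
(1+D_x)(1+D_{x'})=(1+D_x+D_{x'})+D_xD_{x'}.
$$

Expanding the product over $S$ gives (a).

For (b), expand the product that defines $J$ and apply (5) to $S$. This gives

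$$
\mathbb E(JH)(S)=\int\mathbb E_BD_UH(B)\,\bar\nu^*(dU).
$$

By (5) again, the right side equals $\mathbb EH(B+B')$, where $B'$ is an independent Poisson process of intensity $\bar\nu$. The sum $B+B'$ has law $\mathbb Q$.

For (c), note that adding $(x,x')$ to $S$ changes $JH$ by $J(D_x+D_{x'})H$. Applying (6) to $S$ and then using (b),

$$
\mathbb E(JD_AH)(S)^2=\int\Big(\sum_U\mathbb E_{\mathbb Q}D_{A+U}H\Big)^2\nu^*(dT).
$$

Here $U$ runs over the $2^{|T|}$ choices of one point from each pair of $T$. By Cauchy–Schwarz, the right side is at most $\int2^{|U|}(\mathbb E_{\mathbb Q}D_{A+U}H)^2\,\bar\nu^*(dU)$. Now use $\bar\nu\le\lambda/4$.

Part (d) follows from (7) and (6), because $\sum_{V\subseteq T}2^{-|T|}=1$. ∎

#### A.2.4 Proof of inequality (2)

**The event $\mathcal G$.** Put $w=(rt^\kappa\Lambda)^{1/\theta}$. By (8),

$$
rw/n^2\le n^{-\eta}\quad\text{for some }\eta>0. \tag{10}
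$$

Lemma 1 with $m=1$ shows that $z_0$ has a bounded marginal density $\varrho$.

Given $\omega$ and $z_0$, call a set $A$ of $j\ge1$ matches *good* if the list $(z_0,A)$ has $W\le w^j$ for at least half of the orderings of $A$. Let $\mathcal G$ be the event that $\varrho(z_0)\ge1/\Lambda$ and that every $A\subseteq S$ with $1\le|A|\le t$ is good.

Since $\mathcal X_1\times\mathcal X_2$ has volume 1, the first requirement fails with probability at most $1/\Lambda$. By symmetry, Markov's inequality and Lemma 2, a set of $j$ independent matches fails to be good with probability at most $(Cj^{1+\kappa}w^{-\theta})^j$. So (5) gives

$$
\mathbb P(\mathcal G^c)\le\frac1\Lambda+\sum_{j=1}^t\frac{r^j}{j!}\big(Cj^{1+\kappa}w^{-\theta}\big)^j\le\frac1\Lambda+\sum_{j\ge1}\Big(\frac C\Lambda\Big)^j=O(1/\Lambda).
$$

The event $\mathcal G$ depends only on $(\omega,z_0,S)$. Apply Lemma 3(a) with $H=F(z_0,\cdot)$ and write

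$$
\mathbb E_{\mathbb P}[F\mathbf 1_{\mathcal G}]=\sum_{j=0}^tT_j,
$$

where $T_j$ collects the terms with $|A|=j$. Terms with $j>t$ vanish because of the degree bound.

**The term $j=0$.** By Lemma 3(b)–(d), the variable $(JH)(S)$ has mean $\mathbb E_{\mathbb P_0}F$ and second moment at most $\|F\|^2$. Hence

$$
|T_0-\mathbb E_{\mathbb P_0}F|\le\|F\|\sqrt{\mathbb P(\mathcal G^c)}. \tag{11}
$$

**The terms $j\ge1$.** Put

$$
\tilde G(z_0,A)=G_{F(z_0,\cdot)}(A)\,\mathbf 1\{\varrho(z_0)\ge1/\Lambda\}.
$$

Take absolute values in $T_j$. Of the requirements in $\mathcal G$, keep only that $\varrho(z_0)\ge1/\Lambda$ and that $A$ itself is good. Then (5) and Lemma 3(c) give

$$
|T_j|\le\frac{r^j}{j!}\,\mathbb E_\omega\int\tilde G\,\mathbf 1\{A\text{ good}\}\,d\mu_\omega^{\otimes(j+1)}\le\frac{2r^j}{j!}\int\tilde G\,m_j.
$$

Here $m_j$ is the density of $\mathbb E_\omega[\mathbf 1\{W\le w^j\}\mu_\omega^{\otimes(j+1)}]$. The second step averages over the orderings of $A$.

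The function $\tilde G$ does not depend on how the points of $A$ are paired. We may therefore replace $m_j$ by its average $\bar m_j$ over the $j!$ permutations of $x'_1,\dots,x'_j$. We now bound $\tilde G$ and $\bar m_j$ in $L^2$ of Lebesgue measure.

On sets with $j$ points in each domain, $\lambda^*$ is $n^{2j}/(j!)^2$ times Lebesgue measure on $\mathcal X_1^j\times\mathcal X_2^j$. Lemma 3(d) and the bound $\mathbf 1\{\varrho\ge1/\Lambda\}\le\Lambda\varrho$ give

$$
\|\tilde G\|_2\le\sqrt\Lambda\,(2/n)^j\,j!\,\|F\|.
$$

Split $\bar m_j$ according to the range $2^i\le W<2^{i+1}$, where $1\le2^i\le w^j$.

- By Lemma 2, piece $i$ has mass at most $2^{-\theta i}(Cj^{1+\kappa})^j$.
- By Lemma 1, piece $i$ is bounded by $2^{i+1}C^j/j!$.

Its squared $L^2$ norm is at most the product of these bounds, which is at most $(Cj^\kappa)^j2^{(1-\theta)i}$. Since $\theta<1$, summing the norms over $i$ gives

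$$
\|\bar m_j\|_2\le(Ct^\kappa w^{1-\theta})^{j/2}.
$$

By Cauchy–Schwarz and the definition of $w$,

$$
|T_j|\le2\sqrt\Lambda\,\|F\|\Big(\frac{Cr^2t^\kappa w^{1-\theta}}{n^2}\Big)^{j/2}\le2\sqrt\Lambda\,\|F\|\Big(\frac{Crw}{n^2}\Big)^{j/2}.
$$

By (10), the sum over $j\ge1$ is $o(1)\|F\|$. Together with (11), this proves (2) for both choices of parameters.

#### A.2.5 Consequences

**Part 1.** Applying (2) to indicators gives $\mathrm{TV}(\mathbb P,\mathbb P_0)\to0$. Given an estimator $\mathcal A$, let $F(z_0,Z)$ be the probability that $\mathcal A$ outputs $z_0$ when the two points of $z_0$ are added, unmarked, to $Z$. By (5),

$$
\mathbb E_{\mathbb P}F=\frac{\mathbb E|\mathcal A(Z)\cap S|}{r},\qquad \mathbb E_{\mathbb P_0}F\le\|\varrho\|_\infty\frac{\mathbb E_{\mathbb Q}|\mathcal A(Z)|}{n^2}=o(1).
$$

So the expected recall tends to zero. These two formulas hold for every $a<1$, and they give the reduction from testing to recovery mentioned in Section 4.2.

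**Part 2.** A detecting statistic would have $\mathbb E_{\mathbb P}[F\mathbf 1_{\mathcal G}]\ge1-o(1)$ and $\|F\|\to0$, contradicting (2). For weak separation, apply (2) to $F_0=F-\mathbb E_{\mathbb P_0}F$ and use

$$
\big|\mathbb E_{\mathbb P}[F_0\mathbf 1_{\mathcal G}]-\mathbb P(\mathcal G)\,\mathbb E_{\mathbb P}F_0\big|\le\sqrt{\mathrm{Var}_{\mathbb P}(F)\,\mathbb P(\mathcal G^c)}.\qquad∎
$$

### A.3 Proof of Theorem 2

From (3), we have $M\ge t$. Since $a>a_{\rm stat}$, the quantity $rh^p$ grows like a positive power of $n$, up to logarithms. Hence $th^v\le h^v+\Lambda^3/(rh^p)\le1$.

If $a>a_{\rm comp}$, then $t=1$. Otherwise $t=n^{\tau+o(1)}$. There are $n^{O(1)}$ patches and at most $n^{Ct}$ rules, which gives the running time.

**A volume bound.** Let $f$ be $C^1$ on a cube $I$ of side at most $\sigma$. Suppose that $\nabla f$ stays within a sufficiently small constant of a matrix whose entries are bounded by $K+1$ and whose $k$-th singular value is at least $1/(2K)$.

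By Cauchy–Binet, some $k\times k$ submatrix has a bounded inverse. With the other $v$ coordinates fixed, it follows that $|f(x)-f(y)|\ge|x-y|/C$. Integrating over those $v$ coordinates gives

$$
\mathrm{vol}\{x\in I:|f(x)-u|\le\varepsilon\}\le C\sigma^v\varepsilon^k\quad\text{for all }u,\varepsilon. \tag{12}
$$

This applies to every patch, because its gradient varies by $O(h)$ on its cell. It also applies to $\Phi$ on each of a bounded number of small cubes covering $\mathcal X$. In particular, $\mathrm{vol}\{|\Phi-u|\le\varepsilon\}\le C\varepsilon^k$.

Call a cross-domain pair *false* if it is not in $S$.

**CLAIM 1.** *With probability $1-o(1)$, no rule contains a matching of $3j$ false pairs, where $j=\lceil M\Lambda\rceil$.*

By (12), every rule satisfies

$$
n^2\,\mathrm{vol}(R)\le Cn^2t^2h^{p+v+\beta k}=CM. \tag{13}
$$

Each object has at most two inputs. So, within a matching, each false pair shares an object with at most two other pairs. A matching of $3j$ false pairs therefore contains $j$ pairs that come from $2j$ distinct objects.

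Apply (5) to the Poisson process of all objects. By Assumption 2 and (13), the expected number of such $j$-sets in $R$ is at most $(CM)^j/j!$. A union bound over rules gives a failure probability of at most $n^{Ct}(C/\Lambda)^{M\Lambda}$. This tends to zero because $M\ge t$.

**CLAIM 2.** *All true matches are covered by at most $Cr/(M\Lambda^3)$ rules.*

Cover the range of $\Phi$ by $Ch^{-k}$ cubes of side $h$. Fix one of them, with centre $u$. If $(x,x')$ is a true match with $\Phi(x)$ in this cube, then the cells of $x$ and $x'$ lie in $\{|\Phi-u|\le Ch\}$. This remains true when $|\Phi(x)-\Phi(x')|\le h^\beta$.

By the volume bound, there are at most $Ch^{-v}$ such cells. Since $t\le h^{-v}$, they can be split into at most $Ch^{-v}/t$ groups of at most $t$ cells. Each ordered pair of groups, with its true patches, defines a rule that contains all true matches between those groups. The total number of rules is at most

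$$
Ch^{-k}(h^{-v}/t)^2=\frac{C}{t^2h^q}=\frac{Cr}{M\Lambda^3}.
$$

**Counting errors.** Assume the event in Claim 1 and that $|S|\le2r$. Each accepted matching has at least $L$ pairs, of which fewer than $3j$ are false. So the fraction of false pairs in $\hat S$ is $O(1/\Lambda)$. Since $\hat S$ has at most $2r$ true pairs, $|\hat S\setminus S|=O(r/\Lambda)$.

A missed true match either has an endpoint in a false pair of $\hat S$, or has both endpoints unmatched at the end. There are at most $2|\hat S\setminus S|$ of the first kind.

Each rule contains fewer than $L$ of the second kind. Indeed, if the rule was rejected, its maximum matching had fewer than $L$ edges. If it was accepted, no edge remained between unmatched inputs. By Claim 2, the second kind number at most $CLr/(M\Lambda^3)=O(r/\Lambda)$. ∎

### A.4 Proof of Proposition 1

Put $T=2L$. Let $\mathcal C$ be the family of $T$-point sets that have a perfect matching inside some rule. By Theorem 2, $Z$ contains a member of $\mathcal C$ with $\mathbb P$-probability $1-o(1)$. By (13) and $L\ge t\Lambda^2$,

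$$
8^T\lambda^*(\mathcal C)\le64^L\,n^{Ct}\,\frac{(CM)^L}{L!}\le n^{Ct}(C/\Lambda^2)^L\to0.
$$

Counting the members of $\mathcal C$ directly could give a large second moment. We count their minimal cores instead, in the spirit of spread arguments (Frankston et al., 2021). Let

$$
e(U)=\int\mathbf 1_{\mathcal C}(U+V)\,\lambda^*(dV),
$$

and call $U$ *heavy* if $e(U)\ge1$. Members of $\mathcal C$ are heavy, and heavy sets have at most $T$ points.

Let $\mathcal M$ be the family of inclusion-minimal heavy sets, and let $F$ count its members in $Z$. Then $F$ has degree at most $T$, and $F\ge1$ whenever $Z$ contains a member of $\mathcal C$.

By (7), for every $U$,

$$
\int\mathbf 1_{\mathcal M}(U+V)\,\lambda^*(dV)\le\int e(U+V)\,\lambda^*(dV)\le2^Te(U). \tag{14}
$$

Taking $U=\emptyset$ gives $\lambda^*(\mathcal M)\le2^T\lambda^*(\mathcal C)$. Two applications of (5) give

$$
\mathbb E_{\mathbb Q}F^2=\int_{\mathcal M}\sum_{U\subseteq V}\int\mathbf 1_{\mathcal M}(U+V')\,\lambda^*(dV')\,\lambda^*(dV).
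$$

If $U=V$, the inner integral is 1 by minimality. Otherwise $U$ is not heavy, and (14) bounds the inner integral by $2^T$. Therefore

$$
\|F\|^2\le4^T\lambda^*(\mathcal M)\le8^T\lambda^*(\mathcal C)\to0.
$$

Finally, $a<a_{\rm comp}$ gives $M\le2t$, so $T=n^{\tau+o(1)}$. ∎

The construction applies to any measurable family $\mathcal C$ of $T$-point sets with $8^T\lambda^*(\mathcal C)\to0$. So, under the prior of Theorem 1(2), the data contain no member of such a family with probability $1-o(1)$ whenever $T\le n^\delta$.

### A.5 Proof of Proposition 2

Define

$$
\mathrm{Risk}(f)=\mathbb E(Y-f(X))^2,\qquad \mathrm{Pen}(f)=\int|f(x)-f(x')|\,d\mu.
$$

The class $\mathcal F$ is compact in the supremum norm. Hence the empirical risk, and the empirical penalty on $S$, converge to these functionals uniformly over $\mathcal F$ in probability.

By Theorem 2, with probability $1-o(1)$, replacing $S$ by $\hat S$ changes every empirical penalty by $O(1/\Lambda)$. Since $f^*$ has zero penalty on $S$, it satisfies (4) on this event. It follows that

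$$
\mathrm{Pen}(\hat f)=o_P(1),\qquad \mathrm{Risk}(\hat f)\le\mathrm{Risk}(f^*)+o_P(1).
$$

Suppose that $f\in\mathcal F$ has $\mathrm{Pen}(f)=0$ and $\mathrm{Risk}(f)\le\mathrm{Risk}(f^*)$. By condition 2, $f$ is a function of $\Phi$ on $\mathcal X_0$. Therefore

$$
\mathrm{Risk}(f)=\mathrm{Risk}(f^*)+\mathbb E(f(X)-f^*(X))^2.
$$

So $f(X)=f^*(X)$ almost surely, and $f=f^*$ on $\mathcal X_0$ by continuity. Compactness of $\mathcal F$ and continuity of both functionals now give $\sup_{\mathcal X_0}|\hat f-f^*|\to0$ in probability. On any domain with inputs in $\mathcal X_0$, the two risks differ by at most twice this supremum. ∎
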